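\documentclass[twoside,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\begin{document}
\title{MINIMAX ESTIMATION OF THE DENSITY DERIVATIVE BY AUTOREGRESSIVE DATA AND PISOT NUMBERS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the $r$th derivative, $r\geq1$, of the stationary density of a first-order autoregression with coefficient $\rho\in(0,1)$ and nonnegative noise. The density, extended by zero to the real line, lies in a Sobolev ball of order $s>r$ and has a bounded exponential moment. Nothing else is assumed about the noise. We construct an estimator which does not use $\rho$ and has mean integrated squared error $O(n^{-(s-r)/s})$. For sufficiently large balls, this is the minimax rate if and only if $1/\rho$ is a Pisot number. Thus, for $s=3$ and $r=1$, the kernel rate $n^{-4/7}$ can always be improved to $n^{-2/3}$. It can be improved further for $\rho=0.3$ or $0.4$, but not for $\rho=0.1$ or $0.2$. Outside a set of $\rho$ of Hausdorff dimension zero the further gain is a power of $n$, whose exponent must tend to zero with $\rho$. Finally, we obtain upper and lower bounds, which do not match, under a prescribed geometric rate of strong mixing.
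\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62G07, 62M10, 62C20, 11R06.

\section{INTRODUCTION}

Let a probability density function (pdf) $f$ have $s$ square integrable derivatives. For independent identically distributed (i.i.d.) data, the minimax mean integrated squared error (MISE) for $f^{(r)}$ has the order $n^{-2(s-r)/(2s+1)}$, see \cite{Efromovich}. For $s=3$ and $r=1$ this is the usual kernel rate $n^{-4/7}$. Markovich \cite{Markovich} considered the gamma kernel estimator of $f'$ on $[0,\infty)$ and stated the same rate for strongly mixing data. The example treated there is the first-order autoregressive (AR(1)) process
\begin{equation}\label{AR}
X_i=\rho X_{i-1}+\epsilon_i,
\end{equation}
which is simulated with positive noise and $\rho\in\{0.1,0.2,0.3,0.4\}$. We ask how far the rate $n^{-4/7}$ can be improved for this process when, as in \cite{Markovich}, smoothness is required of the stationary pdf only.

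It is known that a linear structure helps if the \emph{noise} has a smooth pdf. Saavedra and Cao \cite{SaavedraCao} used a convolution estimator for moving averages of order one. Schick and Wefelmeyer \cite{SW07} obtained a root-$n$ consistent estimator of $f$ for invertible linear processes, including \eqref{AR}. Among their conditions, the noise pdf has a bounded and integrable derivative. In \cite{SW08} they found nearly parametric rates for kernel estimators when the noise pdf has bounded variation. Truquet \cite{Truquet} extended root-$n$ consistency to a wide class of semiparametric autoregressions. These are the closest results that we know. They concern a fixed regular noise distribution and do not give the minimax rate over a class of stationary pdfs. Indeed, $f$ can be smooth even if the noise is discrete.

The answer turns out to depend on the arithmetic of $\rho$. A \emph{Pisot number} is a real algebraic integer greater than one whose other conjugates have modulus less than one. Examples are $2,3,4,\ldots$ and the golden ratio. Erd\H{o}s \cite{Erdos39} and Salem \cite{Salem} discovered the role of these numbers for the stationary law of \eqref{AR} with two-point noise. For their role in the theory of refinable functions see \cite{DFW,Lawton}. In those works Pisot numbers are an obstacle to the existence of a pdf. In our problem every pdf is smooth by assumption, and Pisot numbers are an obstacle to its estimation.

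\subsection{Contributions of this paper}
The class of pdfs is defined in Section \ref{SectBack}. For $1\leq r<s$, Theorem \ref{ThUp} gives an estimator whose maximal MISE is $O(n^{-(s-r)/s})$ for every $\rho\in(0,1)$. This MISE is $o(n^{-(s-r)/s})$ if $1/\rho$ is not a Pisot number, and it is smaller by a power of $n$ for all $\rho$ outside a set of dimension zero.

Theorem \ref{ThLow} is our main result. If $1/\rho$ is a Pisot number and the Sobolev ball is large enough, then no estimator improves on $n^{-(s-r)/s}$. The theorem also gives a lower bound for every $\rho\leq1/5$, with an exponent that tends to $(s-r)/s$ as $\rho\to0$. The same dichotomy holds for the pdf itself when $s>1$, with the critical rate $n^{-1}\ln n$. In Section \ref{SectMix} we add a uniform bound on the mixing coefficients.

\subsection{Practical motivation}
The derivative $f'$ enters mode seeking and, through $f'/f$, nonparametric filtering \cite{Markovich}. In storage and shot-noise models of the form \eqref{AR} the input is nonnegative and often has atoms, for example at zero. A smooth noise pdf is then an unnatural assumption. It is useful to know what the autoregressive structure guarantees without it.

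\subsection{Theoretical background}\label{SectBack}
We observe $X_0,\ldots,X_n$ from the stationary process \eqref{AR}, where $0<\rho<1$ and the $\epsilon_i\geq0$ are i.i.d. Put $\theta=1/\rho$ and $\Phi_g(t)=\int e^{itx}g(x)dx$. For $s>1$ and $B,L>0$, let $\mathcal F$ be the set of pdfs $g$ which vanish on $(-\infty,0)$ and satisfy
\begin{equation*}
\int e^{x/B}g(x)dx\leq2,\qquad \int(1+t^2)^s|\Phi_g(t)|^2dt\leq L^2.
\end{equation*}
Let $\mathcal G_\rho$ be the set of all noise distributions on $[0,\infty)$ for which $X_0$ has a pdf $f\in\mathcal F$. We assume that it is not empty. The Gamma and Maxwell noises of \cite{Markovich} belong to $\mathcal G_\rho$ for every $s$ if $B$ and $L$ are large. For an integer $0\leq r<s$ the minimax risk is
\begin{equation*}
\mathcal R_n(\rho)=\inf_{T_n}\sup_{\mathcal G_\rho}\E\int_0^\infty\bigl(T_n(x)-f^{(r)}(x)\bigr)^2dx .
\end{equation*}
The infimum is over all estimators, and these may use the value of $\rho$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $\rho,s,B,L$, but not on $n$ or on the element of $\mathcal G_\rho$.

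Let $\varphi$ be the characteristic function of the noise and let $\Phi=\Phi_f$. Stationarity gives
\begin{equation}\label{stat}
\Phi(t)=\varphi(t)\Phi(\rho t)=P_k(t)\Phi(\rho^kt),\qquad P_k(t)=\prod_{j=0}^{k-1}\varphi(\rho^jt).
\end{equation}

We shall use two known results. By Pisot's theorem \cite[Chapter I]{Salem}, if $\theta$ is not a Pisot number, then
\begin{equation}\label{Pisot}
\sum_{j\geq1}\sin^2(\theta^jx)=\infty\quad\text{for every }x\neq0.
\end{equation}
The second result is due to Erd\H{o}s and Kahane, see \cite[Proposition 2.2]{Shmerkin}. There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero, containing the reciprocals of the Pisot numbers, with the following property. If $\rho\notin\mathcal E$, then for some $c>0$, all large $N$ and all $t\in[1,\theta]$, at least $cN$ of the numbers $t\theta^j$, $0\leq j<N$, are at distance at least $c$ from the integers. Writing $|x|=\pi t\theta^{N-1}$, we get
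\begin{equation}\label{EK}
\sum_{j\geq0}\sin^2(\rho^jx)\geq c\ln|x|-C\quad\text{for every }x\neq0,\qquad\rho\notin\mathcal E.
\end{equation}

\section{Main Results}

\subsection{Estimation of the density derivative by autoregressive data}
Let $\hat\rho$ be the least squares slope in the regression of $X_i$ on $(1,X_{i-1})$. If this slope is undefined or lies outside $(0,1]$, put $\hat\rho=1/2$. Define
\begin{equation*}
\hat\varphi(t)=\frac1n\sum_{j=1}^ne^{it(X_j-\hat\rho X_{j-1})},\qquad
\|R\|_*^2=\int\bigl(|R(t)|^2+|R'(t)|^2\bigr)(1+t^2)^\gamma dt,
\end{equation*}
where $\gamma=\min\{1,s-1\}/2$. The estimator $\hat f_n$ is an element of $\mathcal F$ which minimizes, to within $1/n$, the convex criterion
\begin{equation}\label{crit}
g\mapsto\|\Phi_g-\hat\varphi\,\Phi_g(\hat\rho\,\cdot)\|_* .
\end{equation}
For measurability we take the first such element of a fixed sequence whose transforms are dense in $\{\Phi_g:g\in\mathcal F\}$ for $\|\cdot\|_*$. We estimate $f^{(r)}$ by $\hat f_n^{(r)}$. Like a gamma kernel estimator, $\hat f_n$ is nonnegative and puts no weight on the negative semi-axis. It depends on $s,B,L$, but not on $\rho$ or $r$. Minimizing the residual of a fixed point equation is the collage method of fractal approximation \cite{Barnsley}.

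The true residual of $g$ is $R_g(t)=\Phi_g(t)-\varphi(t)\Phi_g(\rho t)$. To describe how it propagates to high frequencies, we introduce
\begin{equation*}
J_m=\{t:\theta^m\leq|t|<\theta^{m+1}\},\qquad\sigma_k(E)=\int_{\theta^kE}|P_k(t)|^2dt,
\end{equation*}
\begin{equation*}
e_{k,m}=\sup_{\mathcal G_\rho}\sup_I\sigma_k(I\cap J_{m-k}),\qquad
\omega_m=\sum_{k\geq0}\rho^{\gamma|m-k|}e_{k,m}^{1/2},
\end{equation*}
where $I$ runs over the intervals of length one.

\begin{lemma}\label{LemStab}
We have $\sigma_k(I)\leq C$ for all $k\geq0$ and all intervals $I$ of length one. Hence $\omega_m\leq C$. Moreover, for every $g\in\mathcal F$ and every integer $K\geq1$,
\begin{equation*}
\|g^{(r)}-f^{(r)}\|_2^2\leq C\|R_g\|_*^2\Bigl(1+\sum_{m=0}^{K-1}\theta^{2rm}\omega_m^2\Bigr)+C\theta^{-2(s-r)K}.
\end{equation*}
\end{lemma}

\begin{lemma}\label{LemRes}
Uniformly over $\mathcal G_\rho$, we have $\E\|R_{\hat f_n}\|_*^2\leq C/n$.
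\end{lemma}

\begin{lemma}\label{LemDecay}
If $\theta$ is not a Pisot number, then $\omega_m\to0$ as $m\to\infty$. If $\rho\notin\mathcal E$, then $\omega_m\leq C\rho^{\beta m}$ for some $\beta\in(0,1)$.
\end{lemma}

\subsection{Minimax mean integrated squared error}
Put
\begin{equation*}
\psi_n=n^{-(s-r)/s}\quad\text{if }r\geq1,\qquad\psi_n=n^{-1}\ln n\quad\text{if }r=0.
\end{equation*}

\begin{theorem}\label{ThUp}
Let $s>1$, $0\leq r<s$ and $\mathcal U_n=\sup_{\mathcal G_\rho}\E\|\hat f_n^{(r)}-f^{(r)}\|_2^2$.
\begin{enumerate}
\item For every $\rho\in(0,1)$, we have $\mathcal U_n=O(\psi_n)$.
\item If $1/\rho$ is not a Pisot number, then $\mathcal U_n=o(\psi_n)$.
\item If $\rho\notin\mathcal E$, then $\mathcal U_n=O(1/n)$ for $r=0$, and $\mathcal U_n=O(n^{-(s-r)/(s-\beta)})$ for $r\geq1$, with some $\beta=\beta(\rho,s,B,L)\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{ThLow}
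Let $s>1$, $0\leq r<s$ and $B>0$. There is $L_0=L_0(\rho,s,B)$ such that the following holds for $L\geq L_0$ and all large $n$.
\begin{enumerate}
\item If $1/\rho$ is a Pisot number, then $\mathcal R_n(\rho)\geq c\psi_n$.
\item If $\rho\leq1/5$ and $r\geq1$, then $\mathcal R_n(\rho)\geq cn^{-(s-r)/(s-\kappa(\rho))}$, where
\begin{equation*}
\kappa(\rho)=-\frac{\ln\cos\bigl(\pi/(q+2)\bigr)}{\ln\theta},\qquad q=\Bigl\lfloor\frac{\theta-1}4\Bigr\rfloor.
\end{equation*}
Here $\kappa(\rho)<1/2$, and $\kappa(\rho)=O(\rho^2/|\ln\rho|)$ as $\rho\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $s>1$, $0\leq r<s$ and $L\geq L_0$. The minimax risk $\mathcal R_n(\rho)$ has the exact order $\psi_n$ if and only if $1/\rho$ is a Pisot number.
\end{corollary}

\begin{remark}
The mechanism is easy to see for $\rho=1/2$ and binomial noise with parameters $(N,1/2)$. Then $f$ is a B-spline of order $N$ and $|\varphi(t)|=|\cos(t/2)|^N$. At $t=2^k\pi$ the product $\Phi(t)=\prod_j\varphi(2^{-j}t)$ has one zero factor, namely $\varphi(\pi)$. The product of the other factors is bounded away from zero. A change of size $n^{-1/2}$ in $\varphi(\pi)$ cannot be reliably detected, yet it creates peaks of this size at all the frequencies $2^k\pi$. If the noise is slightly smoothed, the Sobolev ball has room for such peaks up to the frequency $n^{1/(2s)}$. This gives $\psi_n$.
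\end{remark}

The next lemma extends this mechanism beyond lattices. A set is \emph{uniformly discrete} if the distances between its distinct points are bounded away from zero.

\begin{lemma}\label{LemLow}
Let $0\leq\kappa<1$, and let a symmetric set $\Lambda\subset\mathbb R$ with $\{0\}\subsetneq\Lambda$ satisfy the following conditions.
\begin{enumerate}
\item[(L1)] The set $Z=\rho\Lambda-\Lambda$ is uniformly discrete. We denote by $z_0$ the least positive element of $\rho\Lambda$.
\item[(L2)] For each $y\in(0,z_0)$ there is $\lambda\in\Lambda$ with $y-\lambda\notin Z$.
\item[(L3)] For each $K\geq1$ there is a nonnegative trigonometric polynomial $\Pi_K(x)=\sum_{\lambda\in\Lambda}a_K(\lambda)e^{-i\lambda x}$. Its coefficients satisfy $0\leq a_K(\lambda)\leq a_K(0)=1$, vanish for $|\lambda|>C\theta^K$, and
\begin{equation*}
\liminf_{K\to\infty}a_K(\lambda)>0\quad(\lambda\in\Lambda),\qquad
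\prod_{j=1}^ka_K(\theta^jz_0)\geq c\rho^{\kappa k}\quad(1\leq k\leq K).
\end{equation*}
\end{enumerate}
Then for all large $L$ and $n$ we have $\mathcal R_n(\rho)\geq cn^{-(s-r)/(s-\kappa)}$ if $1\leq r<s$, and $\mathcal R_n(\rho)\geq cn^{-1}\ln n$ if $r=\kappa=0$.
\end{lemma}

\begin{remark}
The two noise distributions used in the proof have infinitely differentiable pdfs with compact support. They depend on $n$, so there is no conflict with the results of \cite{SW07} for a fixed noise.
\end{remark}

\subsection{Example with a prescribed rate of strong mixing}\label{SectMix}
In \cite{Markovich} the strong mixing coefficients of \eqref{AR} are assumed to satisfy a bound of the form
\begin{equation}\label{alpha}
\alpha(k)\leq A\rho^{\nu k},\qquad k\geq1,
\end{equation}
with some $\nu\in(0,1]$. Fix $A$ and $\nu$, and let $\mathcal R_n(\rho,A,\nu)$ be the minimax risk over those elements of $\mathcal G_\rho$ which satisfy \eqref{alpha}. Constants may now depend on $A$ and $\nu$.

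\begin{theorem}\label{ThMix}
Let $s\geq2$, $1\leq r<s$ and $0<\nu<1$. If $1/\rho$ is a Pisot number and $A$ and $L$ are large enough, then for all large $n$
\begin{equation*}
cn^{-(s-r)/(s-\nu)}\leq\mathcal R_n(\rho,A,\nu)\leq Cn^{-(s-r)/(s-\nu/2)}.
\end{equation*}
The upper bound is achieved by $\hat f_n^{(r)}$ and holds for all $\rho\in(0,1)$, $A$ and $L$.
\end{theorem}

\begin{remark}
In the Pisot case, therefore, \eqref{alpha} with $\nu<1$ does not restore the parametric rate, and the exponent tends to $(s-r)/s$ as $\nu\to0$. We do not determine the exact exponent for fixed $\nu$. Nor do we determine the exact order of $\mathcal R_n(\rho)$ for $r\geq1$ when $1/\rho$ is not a Pisot number.
\end{remark}

All proofs are given in the Appendix.

\section{Rates for the first derivative}
Table \ref{Tab} specializes Theorems \ref{ThUp} and \ref{ThLow} to $s=3$ and $r=1$. It includes the four coefficients simulated in \cite{Markovich}. The numbers $10$ and $5$ are Pisot numbers, whereas $10/3$ and $5/2$ are not algebraic integers. All entries are asymptotic statements for fixed $\rho$.

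\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
Data & Minimax MISE\\
\hline
i.i.d. (classical) & of order $n^{-4/7}$\\
$\rho=0.1,\ 0.2,\ 0.5,\ (\sqrt5-1)/2$ & of order $n^{-2/3}$\\
$\rho=0.3,\ 0.4$ & $o(n^{-2/3})$\\
$\rho\notin\mathcal E$ & $O(n^{-2/3-\delta})$ for some $\delta>0$\\
any $\rho\in(0,1/5]$ & at least $cn^{-0.779}$\\
any $\rho\in(0,1/21]$ & at least $cn^{-0.675}$\\
\hline
\end{tabular}
\caption{Estimation of $f'$ for $s=3$ and sufficiently large $L$.\label{Tab}}
\end{table}

\section{APPENDIX}
We first collect some elementary facts. The pdfs in $\mathcal F$ are uniformly bounded, since $s>1/2$, and so are their moments of each order. The same moment bounds hold for the noise, since $0\leq\epsilon_i\leq X_i$. A bound on the pdf gives $\var X_0\geq c$, so $\var\epsilon_0=(1-\rho^2)\var X_0\geq c$. By the Paley--Zygmund and Markov inequalities, $\xi=|\epsilon_0-\epsilon_1|/2$ satisfies $\Prob(c\leq\xi\leq C)\geq c$. As $|\varphi(t)|^2=1-2\E\sin^2(t\xi)$, it follows that
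\begin{equation}\label{sin}
|P_k(t)|^2\leq\exp\Bigl(-c\min_{c\leq y\leq C}\sum_{j=0}^{k-1}\sin^2(\rho^jty)\Bigr).
\end{equation}

Next, let a random variable $V$ have a nonnegative characteristic function $H$. For all $a\in\mathbb R$ and $M>0$ we have Wiener's inequality and Esseen's two-sided inequality
\begin{equation}\label{Wiener}
\int_{a-M/2}^{a+M/2}H\leq2\int_{-M}^MH,
\end{equation}
\begin{equation}\label{Esseen}
\frac cM\int_{-M}^MH\leq\sup_x\Prob\Bigl(|V-x|\leq\frac1M\Bigr)\leq\frac CM\int_{-M}^MH,
\end{equation}
with absolute constants. Both follow from the identity
\begin{equation*}
\int H(t)e^{-itx}\bigl(1-|t-a|/M\bigr)_+dt=M\,\E\, e^{ia(V-x)}F(M(V-x)),\qquad F(y)=\frac{\sin^2(y/2)}{(y/2)^2},
\end{equation*}
and the bounds $c1_{[-1,1]}(y)\leq F(y)\leq C/(1+y^2)$.

\begin{proof}[Proof of Lemma~\ref{LemStab}]
There is $c_0>0$ such that $|\Phi(u)|\geq1/2$ for $|u|\leq c_0$. By \eqref{stat}, $\sigma_k([-c_0,c_0])\leq4\int|\Phi|^2\leq4L^2$. The density of $\sigma_k$ is a multiple of a nonnegative characteristic function. Hence \eqref{Wiener} gives $\sigma_k(I)\leq C$.

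Put $D=\Phi_g-\Phi$ and $R=R_g$. Then $D(t)=R(t)+\varphi(t)D(\rho t)$, and $D(\rho^kt)\to0$ as $k\to\infty$. Thus
\begin{equation}\label{series}
D(t)=\sum_{k\geq0}P_k(t)R(\rho^kt).
\end{equation}
On an interval $I$ of length one, $\sup_I|R|^2\leq2\int_I(|R|^2+|R'|^2)$. Also $|R(u)|^2\leq|u|\,\|R\|_*^2$, since $R(0)=0$. We use the first bound if $m\geq k$, covering $J_{m-k}$ by intervals with integer endpoints. We use the second bound and $2\gamma\leq1$ if $m<k$. In both cases
\begin{equation*}
\int_{J_m}|P_k(t)R(\rho^kt)|^2dt=\int_{J_{m-k}}|R|^2d\sigma_k\leq Ce_{k,m}\rho^{2\gamma|m-k|}\|R\|_*^2.
\end{equation*}
By Minkowski's inequality, $\int_{J_m}|D|^2\leq C\omega_m^2\|R\|_*^2$. For $|t|\leq1$, formula \eqref{series} gives $|D(t)|\leq\sum_k\rho^{k/2}\|R\|_*$. Finally, $\int_{|t|\geq\theta^K}t^{2r}|D|^2\leq4L^2\theta^{-2(s-r)K}$. Plancherel's formula completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemRes}]
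First we show that, uniformly in $g\in\mathcal F$,
\begin{equation}\label{weight}
\int\bigl(|\Phi_g|^2+|\Phi_g'|^2+|\Phi_g''|^2\bigr)(1+t^2)^{1+\gamma}dt\leq C.
\end{equation}
On $I=[l,l+1]$ the standard interpolation inequality for derivatives reads
\begin{equation*}
\int_I|\Phi_g^{(j)}|^2\leq C_N\Bigl(h^{-2j}\int_I|\Phi_g|^2+h^{2(N-j)}\int_I|\Phi_g^{(N)}|^2\Bigr),\qquad 0<h\leq1,\quad j<N.
\end{equation*}
The function $\Phi_g^{(N)}$ is bounded by the $N$th moment of $g$. Take $h=(1+|l|)^{-(s-1-\gamma)/2}$ and $N$ large, multiply by $(1+|l|)^{2+2\gamma}$, and sum over $l\in\mathbb Z$. This proves \eqref{weight}. In particular, $\|R_g\|_*\leq C$ on $\mathcal F$, so events of probability $O(1/n)$ may be neglected.

Let $\bar X$ and $\hat v$ be the empirical mean and variance of $X_0,\ldots,X_{n-1}$. The least squares slope equals
\begin{equation*}
\rho+\frac1{n\hat v}\sum_{j=1}^n(X_{j-1}-\bar X)(\epsilon_j-\E\epsilon_0).
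\end{equation*}
Since $X_k-\rho^kX_0$ is independent of $X_0$, we have $|\mathrm{cov}(X_0^p,X_k^p)|\leq C\rho^k$ for $p=1,2$. By Chebyshev's inequality, $\hat v\geq c$ and $n^{-1}\sum_{j=0}^nX_j^2\leq C$ with probability $1-O(1/n)$. The averages of the martingale differences $X_{j-1}(\epsilon_j-\E\epsilon_0)$ and $\epsilon_j-\E\epsilon_0$ have second moments $O(1/n)$. So there is an event $\Omega$ of probability $1-O(1/n)$ on which the two preceding bounds hold and the slope lies in $[\rho/2,1]$, and $\E(\hat\rho-\rho)^21_\Omega\leq C/n$.

Let $G$ be the distribution function of the noise, and let $G_n$ be the empirical distribution function of $\epsilon_1,\ldots,\epsilon_n$. The $j$th residual differs from $\epsilon_j$ by $|\hat\rho-\rho|X_{j-1}$. Replacing the residuals by the $\epsilon_j$ and integrating by parts, we obtain on $\Omega$
\begin{equation*}
\zeta_n:=\sup_t\frac{|\hat\varphi(t)-\varphi(t)|+|\hat\varphi'(t)-\varphi'(t)|}{1+|t|}\leq C|\hat\rho-\rho|+\int_0^\infty(1+x)|G_n(x)-G(x)|dx.
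\end{equation*}
By Minkowski's inequality, the last integral has $L^2(\Prob)$ norm at most $n^{-1/2}\int_0^\infty(1+x)(1-G(x))^{1/2}dx\leq Cn^{-1/2}$. Now write
\begin{equation*}
\hat\varphi(t)\Phi_g(\hat\rho t)-\varphi(t)\Phi_g(\rho t)=(\hat\varphi-\varphi)(t)\Phi_g(\hat\rho t)+\varphi(t)\int_\rho^{\hat\rho}t\Phi_g'(at)da.
\end{equation*}
Let $\Delta_n$ be the supremum over $g\in\mathcal F$ of the $\|\cdot\|_*$ norm of this function. By \eqref{weight}, $\Delta_n\leq C(\zeta_n+|\hat\rho-\rho|)$ on $\Omega$. The criterion \eqref{crit} differs from $\|R_g\|_*$ by at most $\Delta_n$, and $R_f=0$. Therefore $\|R_{\hat f_n}\|_*\leq2\Delta_n+1/n$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemDecay}]
\emph{Step 1. The non-Pisot case.} Let $E=\{u:a\leq|u|\leq b\}$ with $0<a<b$. We claim that
\begin{equation}\label{escape}
\sup_{\mathcal G_\rho}\sigma_k(E)\to0\quad\text{as }k\to\infty.
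\end{equation}
By Dini's theorem, the divergence in \eqref{Pisot} is uniform on compact sets that do not contain zero. So \eqref{sin} gives $\pi_j:=\sup_{\mathcal G_\rho}\sup_{u\in E}|P_j(\theta^ju)|^2\to0$. For $k\geq j$ we have $P_k(\theta^ku)=P_{k-j}(\theta^ku)P_j(\theta^ju)$. Hence, for any interval $I$ of length $\rho^j$, Lemma \ref{LemStab} gives
\begin{equation}\label{short}
\sigma_k(E\cap I)\leq\pi_j\sigma_{k-j}(\theta^jI)\leq C\pi_j.
\end{equation}
On the other hand, by \eqref{stat},
\begin{equation}\label{offzero}
\int_E|\Phi|^2d\sigma_k=\int_{\theta^kE}|\Phi|^2\leq L^2(a\theta^k)^{-2s}.
\end{equation}

Suppose that $\sigma_k(E)\geq\delta>0$ along a sequence of noise distributions and indices $k\to\infty$. The corresponding functions $\Phi$ are analytic and bounded by $2$ in the strip $|\mathrm{Im}\,z|<1/B$. By Montel's theorem we may assume that they converge locally uniformly. The limit equals $1$ at zero, so it has a finite number $p$ of zeros in $E$. Surround each zero by an open interval of length $\rho^j$. On the rest of $E$ the functions $|\Phi|$ are eventually bounded away from zero, so the $\sigma_k$-measure of the rest tends to zero by \eqref{offzero}. Now \eqref{short} gives $\delta\leq Cp\pi_j$ for every $j$, which is impossible. This proves \eqref{escape}.

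It follows that $e_{m+l,m}\to0$ as $m\to\infty$ for each fixed $l\in\mathbb Z$. By dominated convergence, $\omega_m\to0$.

\emph{Step 2. Deleting a part of the noise.} Let $\rho\notin\mathcal E$. We split $P_k$ into a factor with a small $L^2$ norm and a factor with pointwise decay. This idea is taken from the theory of Bernoulli convolutions, see \cite{Shmerkin} and the references there.

Fix an integer $h\geq1$. Constants denoted by $C$ or $C_1$ below do not depend on $h$. By Lemma \ref{LemStab} and \eqref{escape}, there is an integer $q\geq2$ such that, with $\ell=qh$ and $j=\ell-h$,
\begin{equation*}
\int_{|t|\leq\theta^\ell}|P_j|^2=\sigma_j([-\theta^h,\theta^h])\leq C .
\end{equation*}
Let $U$ have the characteristic function $|P_j|^2$. By \eqref{Esseen}, $\Prob(|U-x|\leq\rho^\ell)\leq C\rho^\ell$ for all $x$.

We also need a bound that decays in $x$. Let $Y$ have the characteristic function $|\Phi|^2$ and be independent of $U$. Then $U+\rho^jY$ has the law of $Y$. The pdf of $Y$ at $x$ is at most $\|f\|_\infty\Prob(X_0\geq|x|)\leq Ce^{-|x|/B}$. Since $\Prob(|Y|\leq C)\geq1/2$, we get $\Prob(|U-x|\leq\rho^j)\leq C\rho^je^{-|x|/B}$. Together the two bounds give
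\begin{equation*}
\Prob(|U-x|\leq\rho^\ell)\leq C\rho^\ell\min\{1,\theta^he^{-|x|/B}\}.
\end{equation*}

Let $U_0,U_1,\ldots$ be independent copies of $U$. Put $V_0=0$, $V_{b+1}=\theta^\ell(V_b+U_b)$ and $p_b=\sup_x\Prob(|V_b-x|\leq1)$. Conditioning on $V_b$, we obtain
\begin{equation*}
p_{b+1}\leq C\rho^\ell p_b\sum_{l\in\mathbb Z}\min\{1,\theta^he^{-|l|/B}\}\leq C_1h\rho^\ell p_b .
\end{equation*}
The characteristic function of $\rho^{b\ell}V_b$ is $H_b(t)=\prod_{l=0}^{b-1}|P_j(\rho^{l\ell}t)|^2$. So \eqref{Esseen} yields
\begin{equation}\label{thin}
\int_{|t|\leq\theta^{b\ell}}H_b\leq C(C_1h)^b,
\end{equation}
and we may assume that $C_1\geq1$.

\emph{Step 3. Using the deleted part.} Let $2\ell\leq k\leq m$ and $t\in J_m$. For $c\leq y\leq C$ we have $\sum_{l\geq k}\sin^2(\rho^lty)\leq m-k+C$. Thus \eqref{EK} and \eqref{sin} give
\begin{equation}\label{point}
|P_k(t)|^2\leq Ce^{C(m-k)-\delta k},
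\end{equation}
where $\delta>0$ does not depend on $h$. For $a=0,\ldots,q-1$, let $Q_a(t)$ be the product of $|\varphi(\rho^lt)|^2$ over those $0\leq l<k$ for which $\lfloor l/h\rfloor\equiv a\pmod q$. Then $|P_k|^2=\prod_aQ_a$, so the least $Q_a(t)$ is at most $|P_k(t)|^{2/q}$. With $b=\lfloor k/\ell\rfloor-1$, the product $\prod_{a'\neq a}Q_{a'}(t)$ contains all factors of $H_b(\rho^{(a+1)h}t)$. Therefore
\begin{equation*}
|P_k(t)|^2\leq|P_k(t)|^{2/q}\sum_{a=0}^{q-1}H_b(\rho^{(a+1)h}t).
\end{equation*}
We integrate over $J_m$ and use \eqref{point} and \eqref{thin}, extending the range of integration in \eqref{thin} by means of \eqref{Wiener}. As $k/q=hk/\ell$, the result is
\begin{equation*}
\int_{J_m}|P_k|^2\leq C(h)\,e^{C(m-k)}\bigl(C_1he^{-\delta h}\bigr)^{k/\ell}.
\end{equation*}

Now fix $h$ with $C_1he^{-\delta h}\leq1/2$. Note that $e_{k,m}\leq\sup_{\mathcal G_\rho}\int_{J_m}|P_k|^2$ and that $|P_k|$ is nonincreasing in $k$. Hence, for a small $\delta'>0$, we have $e_{k,m}\leq Ce^{-cm}$ for all $k\geq(1-\delta')m$. The remaining $k$ contribute at most $C\rho^{\gamma\delta'm}$ to $\omega_m$. This proves the second assertion.
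\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThUp}]
Lemmas \ref{LemStab} and \ref{LemRes} give, for every $K\geq1$,
\begin{equation}\label{risk}
\mathcal U_n\leq\frac Cn\Bigl(1+\sum_{m=0}^{K-1}\theta^{2rm}\omega_m^2\Bigr)+C\theta^{-2(s-r)K}.
\end{equation}
For assertion 1 take $\theta^{2sK}\asymp n$. For $r=0$, the same choice and Lemma \ref{LemDecay} give assertions 2 and 3.

Let $r\geq1$. If $\omega_m\to0$, then the sum in \eqref{risk} is $o(\theta^{2rK})$. The choice $\theta^{2sK}\asymp Mn$ gives $\limsup\mathcal U_n/\psi_n\leq CM^{-(s-r)/s}$ for every $M$, which is assertion 2. If $\omega_m\leq C\rho^{\beta m}$, then the sum is $O(\theta^{2(r-\beta)K})$. The choice $\theta^{2(s-\beta)K}\asymp n$ gives assertion 3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemLow}]
We work with symmetric noise and move it to the semi-axis at the end. Put $Y=\rho\Lambda\setminus\Lambda$ and $y_l=\rho^lz_0$ for $l\geq1$. Note that $\pm z_0\in Y$, $\Lambda\subset Z$ and $Y-\Lambda\subset Z\setminus\{0\}$. No constant below depends on $K$ or $\eta$.

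\emph{Step 1. A pdf whose transform has prescribed zeros.} We use an interpolation argument of Ingham type \cite{Young}. Let $S$ be a finite symmetric set disjoint from $Z$, and let $\chi$ be an even pdf in $C_c^\infty$. For large $M$ the matrix $\Gamma=(\Phi_\chi(M(z-z')))$, $z,z'\in Z\cup S$, is within $1/4$ of the identity in the operator norm of $\ell^1(Z\cup S)$. Let $(c_z)$ solve
\begin{equation*}
\Gamma(c_z)=1_{\{0\}}+(4|S|+4)^{-1}1_S .
\end{equation*}
This solution is real and even, and its $\ell^1$ distance from $1_{\{0\}}$ is at most $\frac14+\frac13\cdot\frac54<1$. Hence
\begin{equation*}
M^{-1}\chi(x/M)\sum_zc_ze^{-izx}
\end{equation*}
is an even pdf whose transform vanishes on $Z\setminus\{0\}$ and is positive on $S$. Convolve it with a sufficiently narrow dilate of $\chi$, and convolve the result with itself. We obtain an even pdf $v_S\in C_c^\infty$ with the same two properties and with $\Phi_{v_S}\geq0$.

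The transform of $v_\emptyset$ is positive at $y_l$ for all but finitely many $l$. For each exceptional $l$, choose by (L2) a point of $y_l-\Lambda$ outside $Z$. Let $S$ consist of these points and their negatives, and put $v=(v_\emptyset+v_S)/2$. Then $\Phi_v\geq0$, $\Phi_v=0$ on $Z\setminus\{0\}$, and
\begin{equation}\label{nonzero}
\text{for each }l\geq1\text{ there is }\lambda\in\Lambda\text{ with }\Phi_v(y_l-\lambda)>0.
\end{equation}

Fix an integer $N>s+1/2$. Fix $\delta\in(0,1]$ such that distinct points of $Z$ are at least $3\delta$ apart. Since $\Phi_v$ is Lipschitz and vanishes on $Y-\Lambda$, we have $\Phi_v(t-\lambda)\leq C\min\{1,\dist(t,Y)\}$ for all $\lambda\in\Lambda$. Moreover, $\sum_{\lambda\in\Lambda}\Phi_v(t-\lambda)\leq C$ and $\sup_{|u|\geq\delta}\Phi_v(u)<1$. Let $w$ be the $p$-fold convolution of $v$, with transform $W=\Phi_v^p$. For a sufficiently large fixed $p$, these three bounds give
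\begin{equation}\label{far}
\sum_{\lambda\in\Lambda}W(t-\lambda)\leq\rho^N\min\{1,\dist(t,Y)\}^N\quad\text{if }\dist(t,\Lambda)>\delta.
\end{equation}

\emph{Step 2. The noise.} For $0\leq\eta\leq1/2$ put
\begin{equation}\label{noise}
g_\eta(x)=w(x)\,\Pi_K(x)\,(1+2\eta\cos z_0x).
\end{equation}
Its transform $\varphi_\eta$ is given by
\begin{equation*}
\varphi_0(t)=\sum_{\lambda\in\Lambda}a_K(\lambda)W(t-\lambda),\qquad
\varphi_\eta(t)=\varphi_0(t)+\eta\varphi_0(t-z_0)+\eta\varphi_0(t+z_0).
\end{equation*}
We have $\varphi_0(0)=1$ and $\varphi_0(\pm z_0)=0$. So $g_\eta$ is a pdf, and it is supported in a fixed interval $[-b,b]$. Also $\varphi_\eta\geq\varphi_0\geq0$. Let $\Phi_\eta(t)=\prod_{j\geq0}\varphi_\eta(\rho^jt)$ be the stationary characteristic function, and let $D_\eta=\Phi_\eta-\Phi_0$. From $|\varphi_\eta(t)-\varphi_0(t)|\leq2\eta b|t|$ we get
\begin{equation}\label{crude}
0\leq D_\eta(t)\leq C\eta|t|.
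\end{equation}

\emph{Step 3. The first stationary pdf is smooth.} We show that
\begin{equation}\label{smooth}
\Phi_0(t)\leq|t|^{-N}\quad\text{for all }t\neq0\text{ and all }K.
\end{equation}
Call an index $j\geq0$ \emph{near} if $\rho^jt=\lambda_j+u_j$ with $\lambda_j\in\Lambda$ and $|u_j|\leq\delta$. Call it \emph{far} otherwise. If $j$ and $j+1$ are near, then $\rho\lambda_j-\lambda_{j+1}=u_{j+1}-\rho u_j$ is an element of $Z$ of modulus at most $2\delta$. So it is zero, that is, $\lambda_{j+1}=\rho\lambda_j$ and $u_{j+1}=\rho u_j$.

Let a far index $j$ be immediately preceded by exactly $l$ consecutive near indices. If $l\geq1$, then $|\rho^jt-\rho\lambda_{j-1}|\leq\delta\rho^l$. Since $j$ is far, $\rho\lambda_{j-1}\notin\Lambda$, and so $\dist(\rho^jt,Y)\leq\rho^l$. By \eqref{far},
\begin{equation*}
\varphi_0(\rho^jt)\leq\rho^{N(l+1)},
\end{equation*}
and this also holds for $l=0$.

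All large indices are near. Let $j_0\geq0$ be the least index from which on all indices are near. Multiplying the last bound over the far indices gives $\Phi_0(t)\leq\rho^{Nj_0}$. Further, $\rho^l\lambda_{j_0}\in\Lambda$ for all $l\geq0$, so $\lambda_{j_0}=0$ by discreteness. Thus $\rho^{j_0}|t|\leq1$, and \eqref{smooth} follows.

\emph{Step 4. The perturbation creates peaks.} By \eqref{nonzero} and (L3), $\liminf_K\varphi_0(y_l)>0$ for each $l\geq1$. Also $\varphi_0(y_l)\geq1-by_l$. Hence $\Phi_0(\rho z_0)=\prod_{l\geq1}\varphi_0(y_l)\geq c$ for all large $K$. The functions $\Phi_0$ are Lipschitz uniformly in $K$, so such a bound holds in a fixed neighborhood of $\rho z_0$.

Let $1\leq k\leq K$ and $t=\theta^kz_0+u$, where $|u|\leq c_1$ and $c_1$ is a small constant. Since $\varphi_\eta\geq\varphi_0\geq0$,
\begin{align}
D_\eta(t)&\geq(\varphi_\eta-\varphi_0)(\rho^kt)\prod_{j\neq k}\varphi_0(\rho^jt)\notag\\
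&\geq\eta\,\Phi_0(\rho z_0+\rho^{k+1}u)\prod_{j=1}^ka_K(\theta^jz_0)\prod_{j=0}^kW(\rho^ju)\geq c\eta\rho^{\kappa k}.\label{peak}
\end{align}
We take $c_1$ so small that these $K$ intervals of $t$ are disjoint.

\emph{Step 5. The Sobolev norm of the second pdf.} Put $T=C\theta^K$. Here $C$ is so large that $[-T/2,T/2]$ contains the intervals of Step 4 and all points $\lambda\pm z_0$ with $a_K(\lambda)\neq0$. Since $W$ decays rapidly, $\sup_{|t|\geq T}\varphi_\eta(t)^2\leq\rho^{2s+1}/2$ for large $K$. Let $I(M)=\int_{-M}^M(1+t^2)^s\Phi_\eta(t)^2dt$. The identity $\Phi_\eta(t)=\varphi_\eta(t)\Phi_\eta(\rho t)$ gives $I(M)\leq I(T)+I(M)/2$ for $M\geq T$. Hence $I(\infty)\leq2I(T)$. Define
\begin{equation*}
Q(\eta)=\int_{-T}^T(1+t^2)^sD_\eta(t)^2dt.
\end{equation*}
If $Q(\eta)\leq1$, then by \eqref{smooth} the stationary laws have pdfs $f_0$ and $f_\eta$ whose Sobolev norms of order $s$ are at most $C$.

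\emph{Step 6. Choice of $K$ and $\eta$.} Let $\eta_n=1/(4\sqrt n)$. Suppose that $r\geq1$. By \eqref{peak}, $Q(\eta_n)\geq c\theta^{2(s-\kappa)K}/n$. Choose $K$ with $\theta^{2(s-\kappa)K}\asymp n$ and $Q(\eta_n)\geq1$. The function $Q$ is continuous and $Q(0)=0$, so $Q(\eta)=1$ for some $\eta\leq\eta_n$. By \eqref{crude}, the interval $[-1,1]$ contributes $O(1/n)$ to $Q(\eta)$. Therefore, for large $n$,
\begin{equation*}
\|f_\eta^{(r)}-f_0^{(r)}\|_2^2\geq cT^{-2(s-r)}\geq cn^{-(s-r)/(s-\kappa)}.
\end{equation*}
Suppose that $r=\kappa=0$, and take $\eta=\eta_n$. By \eqref{crude}, $Q(\eta)\leq CT^{2s+3}/n$, so we can choose $K\geq c\ln n$ with $Q(\eta)\leq1$. Summing over the $K$ peaks in \eqref{peak} gives $\|f_\eta-f_0\|_2^2\geq cn^{-1}\ln n$.

\emph{Step 7. The two processes cannot be distinguished.} Given $\rho$, the sample is in one-to-one correspondence with the independent variables $X_0,\epsilon_1,\ldots,\epsilon_n$. By \eqref{noise}, $\chi^2(g_\eta,g_0)\leq4\eta^2\leq1/(4n)$. So the total variation distance between the two laws of $(\epsilon_1,\ldots,\epsilon_n)$ is at most $\frac12(e^{1/4}-1)^{1/2}<0.3$. Next, $\int D_\eta^2\leq C\eta^2M^3+CM^{-2s}$ for every $M$, so $\|f_\eta-f_0\|_2\to0$. These pdfs are supported in a fixed interval, and hence $\|f_\eta-f_0\|_1\to0$.

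Thus, for large $n$, the two laws of the sample are at total variation distance at most $1/2$. By Le Cam's two-point inequality \cite[Chapter 2]{Tsybakov}, every estimator has MISE at least $c\|f_\eta^{(r)}-f_0^{(r)}\|_2^2$ under one of them.

Finally, replace $\epsilon_i$ by $h(\epsilon_i+b)$ with $h=(1-\rho)B\ln2/(2b)$. The noise becomes nonnegative, and $0\leq X_i\leq B\ln2$. This fixed affine map changes the Sobolev norms and the loss by bounded factors only. So both noise distributions belong to $\mathcal G_\rho$ when $L$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThLow}]
We verify the conditions of Lemma \ref{LemLow}.

\emph{Assertion 1.} Let $\theta$ be a Pisot number of degree $d$. For $\lambda\in\mathbb Z[\theta]$, let $\lambda^*\in\mathbb C^{d-1}$ be the vector of its images under the other embeddings of $\mathbb Q(\theta)$. In the Euclidean norm, $\|(\theta\lambda)^*\|\leq\tau\|\lambda^*\|$ with some $\tau<1$. Choose $M>\|1^*\|$ outside the countable set of values of $\|\lambda^*\|$, and take the model set of Meyer \cite{Meyer}
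\begin{equation*}
\Lambda=\{\lambda\in\mathbb Z[\theta]:\|\lambda^*\|<M\}.
\end{equation*}
For $d=1$ this means $\lambda^*=0$ and $\Lambda=\mathbb Z$.

A nonzero $\mu\in\theta(Z-Z)$ lies in $\mathbb Z[\theta]$ and satisfies $\|\mu^*\|<4M$. Its algebraic norm is a nonzero integer, so $|\mu|\geq(4M)^{1-d}$. This proves (L1).

Suppose that $y-\Lambda\subset Z$. Starting from $\mu_0=0$, we find successively $\lambda_j,\mu_j\in\Lambda$ with $y-\mu_{j-1}=\rho\lambda_j-\mu_j$. Then $\theta y\in\mathbb Z[\theta]$ and
\begin{equation*}
k\theta y=\lambda_1+\cdots+\lambda_k-\theta\mu_k\quad\text{for all }k\geq1.
\end{equation*}
Letting $k\to\infty$, we get $\|(\theta y)^*\|\leq M$. Equality is excluded by the choice of $M$. Thus $y\in\rho\Lambda$, so $y\notin(0,z_0)$. This proves (L2).

Let $V(x)$, $x\in\mathbb C^{d-1}$, be the volume of the intersection of the balls of diameter one centered at $0$ and $x$, normalized by $V(0)=1$. For $d=1$ put $V=1$. This function is Lipschitz and positive definite, and it is positive exactly for $\|x\|<1$. Put
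\begin{equation*}
a_K(\lambda)=V(\lambda^*/M)\Bigl(1-\frac{|\lambda|}{\theta^{K+1}z_0}\Bigr)_+,\qquad\lambda\in\mathbb Z[\theta].
\end{equation*}
This is a positive definite function on the group $\mathbb Z[\theta]\cong\mathbb Z^d$, with finite support contained in $\Lambda$. So its Fourier series is nonnegative at every character, in particular at $\lambda\mapsto e^{-i\lambda x}$. Thus $\Pi_K\geq0$. For $j\geq1$ we have $\theta^jz_0\in\Lambda$ and $\|(\theta^jz_0)^*\|\leq\tau^{j-1}M$. Hence, for $k\leq K$,
\begin{equation*}
\prod_{j=1}^ka_K(\theta^jz_0)\geq\prod_{j\geq1}V\bigl((\theta^jz_0)^*/M\bigr)\prod_{j\geq1}(1-\rho^j)>0.
\end{equation*}
The other requirements of (L3) are clear. So (L3) holds with $\kappa=0$.

\emph{Assertion 2.} Let $\Lambda$ consist of the finite sums $\sum_{j\geq1}d_j\theta^j$ with integers $|d_j|\leq q$. The elements of $Z-Z$ are sums $\sum_{j\geq0}d_j\theta^j$ with integers $|d_j|\leq4q\leq\theta-1$. If $l$ is the last index with $d_l\neq0$, such a sum has modulus at least $\theta^l-(\theta-1)\sum_{j<l}\theta^j=1$. This gives (L1) with $z_0=1$, and (L2) with $\lambda=0$. It also shows that the digits of an element of $\Lambda$ are unique.

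Let $F_q$ be the Fej\'er--Korovkin polynomial, that is, the multiple of
\begin{equation*}
\Bigl|\sum_{l=0}^q\sin\frac{(l+1)\pi}{q+2}\,e^{ilx}\Bigr|^2
\end{equation*}
with constant term one. Its coefficients of orders $|l|\leq q$ lie in $(0,1]$, and the coefficient of order one is $\cos(\pi/(q+2))=\rho^{\kappa(\rho)}$. So the Riesz product $\Pi_K(x)=\prod_{j=1}^KF_q(\theta^jx)$ satisfies (L3) with $\kappa=\kappa(\rho)\leq\ln2/\ln5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThMix}]
\emph{Lower bound.} In the Pisot construction replace $\Pi_K$ by $1-\rho^\nu+\rho^\nu\Pi_K$. Then (L3) holds with $\kappa=\nu$. It remains to check \eqref{alpha} for the noise \eqref{noise}, uniformly in $K$ and $\eta$.

This noise is now a mixture of two pdfs. With probability $1-\rho^\nu$ it is drawn from $w(x)(1+2\eta\cos z_0x)$, which is a pdf because $W(z_0)=0$. The derivative of this pdf has $L^1$ norm at most $C$. We call such a draw regular.

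Given $X_0=x$, we have $X_k=\rho^kx+\sum_{j=0}^{k-1}\rho^j\epsilon_{k-j}$, where $x$ ranges over a fixed bounded interval. Condition on which draws are regular. If $\epsilon_{k-j}$ is regular, then a change of $x$ changes the conditional law of $X_k$ by at most $C\rho^{k-j}$ in total variation. The probability that $j$ is the least such index is at most $\rho^{\nu j}$, and the probability that there is no such index is $\rho^{\nu k}$. By the Markov property and $\nu<1$,
\begin{equation*}
\alpha(k)\leq\rho^{\nu k}+C\sum_{j=0}^{k-1}\rho^{\nu j}\rho^{k-j}\leq C\rho^{\nu k},
\end{equation*}
where $C$ does not depend on $A$ or $L$. So \eqref{alpha} holds for large $A$.

\emph{Upper bound.} Let $|a|\geq1$. The difference $Y$ of two independent copies of $X_0$ has a bounded pdf and a bounded variance. Hence $1-|\Phi(a)|^2=2\E\sin^2(aY/2)\geq c$. Put
\begin{equation*}
h(x)=e^{-iax}-\Phi(-a),\qquad H(u)=\E h(X_0)e^{iuX_0}.
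\end{equation*}
Then $H(a)=1-|\Phi(a)|^2$ and $|H'|\leq C$. So $|H|\geq c$ on an interval of fixed length around $a$.

For $k\geq1$, the function $P_k(t)H(\rho^kt)$ is the Fourier transform of $f(x)\E(h(X_0)\mid X_k=x)$. By Plancherel's formula and $|h|\leq2$,
\begin{equation*}
\int|H|^2d\sigma_k\leq4\pi\|f\|_\infty\,\E\bigl|\E(h(X_0)\mid X_k)\bigr|\leq C\alpha(k).
\end{equation*}
The last step uses $\E h(X_0)=0$ and the inequality $|\mathrm{cov}(\xi_1,\xi_2)|\leq4\alpha(k)\|\xi_1\|_\infty\|\xi_2\|_\infty$ for real functions $\xi_1$ of $X_0$ and $\xi_2$ of $X_k$ \cite[Chapter 1]{Bosq}.

Now take the suprema in the definition of $e_{k,m}$ over the processes that satisfy \eqref{alpha}. We have shown that $e_{k,m}\leq C\rho^{\nu k}$ for $1\leq k\leq m$, and the case $k=0$ is trivial. For $k>m$, the bound $|P_k|\leq|P_m|$ gives $e_{k,m}\leq\sup\sigma_m(J_0)\leq C\rho^{\nu m}$. Since $s\geq2$, we have $\gamma=1/2>\nu/2$, and so $\omega_m\leq C\rho^{\nu m/2}$. Inequality \eqref{risk} holds for this subclass with the same proof. The choice $\theta^{2(s-\nu/2)K}\asymp n$ gives the upper bound.
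\end{proof}

\end{document}
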